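# The Exact Price of Quality: Necessary and Sufficient Conditions for Exchanging Data in Structured Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples of one quality replace a sample of another when a structured signal must be recovered exactly from a Gaussian design. Each source of labels has an explicit *information curve* $C(t)$, $0\le t\le 1$. We prove that $\gamma$ samples from a source $A$ replace one sample from a source $B$, for every finite set of unit signals in every dimension, if $\gamma$ exceeds $\sup_t C_B(t)/C_A(t)$. Below this value the statement is false. The comparison is between error probabilities. It covers informed and agnostic mixtures of Gaussian noise, as well as quantized and binary labels. For known Gaussian noise levels we prove a version with absolute constants, uniform over all signal-to-noise ratios. Finally, we find the best rate at which high-quality samples can be converted into low-quality ones. This rate is attained in polynomial time and lies strictly below the statistical rate.

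## 1 Introduction

### 1.1 Overview and Previous Work

#### 1.1.1 Structured recovery

A signal $\beta$ belongs to a known finite set of unit vectors in $\mathbb R^p$. A decoder must identify it from pairs $(x_i,y_i)$, where $x_i\sim\mathcal N(0,I_p)$ and the label $y_i$ is a noisy function of $\langle x_i,\beta\rangle$. Normalized binary sparse vectors are the standard example. Others include codewords, planted subgraphs and low-rank sign matrices. Precise results have typically been tied to a particular structure:

- For sparse vectors, recovery thresholds were studied by Wainwright (2009), Wang et al. (2010), Reeves et al. (2019), Luneau et al. (2020) and Gamarnik & Zadik (2022).
- For signals with independent coordinates, replica formulas give the mutual information of $n$ samples up to $o(n)$ (Reeves & Pfister, 2016; Barbier et al., 2019). That accuracy cannot decide exact recovery, which may hinge on a single bit.

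#### 1.1.2 Mixed quality data

Labels often come from several sources, such as experts and automatic annotators. Chaabouni & Gamarnik (2026) model this by two Gaussian noise levels. They ask how many low-quality samples replace a high-quality one, and call this number the *Price of Quality*.

For binary sparse signals, they read a price off the coefficients of a sufficient condition. It is at most two for least squares, which is *agnostic* to quality, and it is unbounded for an *informed* decoder. They also show that the Lasso threshold counts all samples equally. Compton & Schramm (2026) study estimation rates under unknown variances. The true exchange rate, and its dependence on the signal structure, remained open.

#### 1.1.3 Comparison of experiments

The order of Blackwell (1953) asks whether one experiment can simulate another. It is understood for fixed linear designs (Hansen & Torgersen, 1974) and for many samples from two hypotheses (Mu et al., 2021). The "more capable" order of Körner & Marton (1977) is closer to recovery, but it requires an inequality for every input law. We seek an explicit criterion that is uniform over signal sets of any size.

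### 1.2 Our work

We address two questions.

- **Sampling complexity:** when can one dataset replace another, whatever the signal set?
- **Algorithmic recovery:** when can it do so whatever the algorithm?

#### 1.2.1 Sampling complexity of recovery

Consider the signals
$$\sqrt{1-t}\,e_0+\sqrt t\,e_j,\qquad j=1,\dots,L. \tag{1}$$
Recovering $j$ is Shannon's random coding problem, and each sample supplies some amount $C(t)$ of information. A replacement dataset must therefore supply at least as much at every $t$.

Our main result, Theorem 1, says that **this one-parameter family contains all the obstructions**. A dataset that is strictly better on these problems is at least as good on every finite signal set, up to a constant factor and a negligible additive term in the error probability. Theorem 1 treats general fixed sources. Theorem 2 treats informed Gaussian sources whose noise levels scale arbitrarily.

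#### 1.2.2 Algorithmic recovery

Theorem 3 converts a mixed-quality dataset into a larger low-quality dataset, on which any existing algorithm can be run. Its rate is optimal. It is also smaller than the rate in Theorem 1, so that theorem cannot be proved by simulation.

### 1.3 Contributions, Outline and Notations

As far as we know, the following are new:

1. The exact exchange rate between two sources for exact recovery over all signal sets, including the agnostic setting.
2. A comparison of Gaussian datasets that is uniform in the dimension, the prior and the noise levels.
3. The optimal rate for converting high-quality samples into low-quality ones.

Section 2 gives the model. Sections 3 and 4 state the results, and Section 5 concludes. Complete proofs are in the appendices.

Logarithms are natural. We write $H$ for entropy, $\mathrm h$ for differential entropy, $D$ for relative entropy, and $D_{1+\lambda}(P\|Q)=\lambda^{-1}\log\mathbb E_P(dP/dQ)^\lambda$ for Rényi divergence. The latter increases with its order, is convex in $Q$, and, if finite for some $\lambda>0$, tends to $D$ as $\lambda\downarrow0$ (van Erven & Harremoës, 2014).

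All priors have finite support. A prior or posterior $\mu$ has mean $\bar\beta$, covariance $\Sigma$ and variance $T=\operatorname{tr}\Sigma$. Positive constants $K,c$ may change from line to line.

## 2 Preliminaries

An *annotator* is a Markov kernel $z\mapsto W_z$ from $\mathbb R$ to a standard Borel space of labels. A sample is a pair $(x,y)$ with $x\sim\mathcal N(0,I_p)$ and $y\sim W_{\langle x,\beta\rangle}$. Its law is $P_\beta$. We call $W$ *regular* if:

- **(R1)** $D_2(W_z\|W_{z'})\le K_0(z-z')^2$ for some $K_0\ge1$ and all $z,z'$.
- **(R2)** For each $z$, $dW_{z+h}/dW_z=1+h\ell_z+o(h)$ in $L^2(W_z)$, for some function $\ell_z$.

We call $W$ *oriented* if $W_z\ne W_{-z}$ for some $z$. Without this, $\beta$ and $-\beta$ cannot be distinguished.

Additive Gaussian noise and logistic labels are regular. Regularity survives any random post-processing of the label, since post-processing replaces likelihood ratios by conditional expectations. This covers added noise, quantization and erasure.

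The *information curve* of $W$ is
$$C_W(t)=I(G;Y\mid V),\qquad Y\sim W_{\sqrt{1-t}\,V+\sqrt t\,G},$$
where $V,G$ are independent standard Gaussians. The same function is the channel term in the formula of Barbier et al. (2019).

Suppose each sample independently has noise variance $\sigma_1^2$ with probability $\alpha\in(0,1)$, and $\sigma_2^2>\sigma_1^2$ otherwise. Signals have unit norm, so $\mathrm{SNR}_k=1/\sigma_k^2$. This gives two regular, oriented annotators.

- **Informed:** the source is reported with the label, and $C(t)=\frac\alpha2\log(1+t/\sigma_1^2)+\frac{1-\alpha}2\log(1+t/\sigma_2^2)$.
- **Agnostic:** the source is hidden. The noise has law $f=\alpha\mathcal N(0,\sigma_1^2)+(1-\alpha)\mathcal N(0,\sigma_2^2)$, and $C(t)=\mathrm h(f*\mathcal N(0,t))-\mathrm h(f)$.

Let $\operatorname{err}_W(\pi,n)$ be the least value of $\mathbb P(\hat\beta\ne\beta)$ achievable from $n$ samples when $\beta\sim\pi$. By the minimax theorem, maximizing over priors on a signal set gives its worst-case error. Our comparisons therefore also apply to worst-case errors.

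## 3 Sampling complexity of recovery

### 3.1 Agnostic setting and general annotators

**Theorem 1 (Exact price of quality).** *Let $A$ and $B$ be regular annotators, with $A$ oriented. Then*
$$\gamma^\star=\sup_{0<t\le1}\frac{C_B(t)}{C_A(t)}$$
*is finite, and the following hold.*

1. *If $\gamma>\gamma^\star$, there are $K,c>0$, depending only on $A,B,\gamma$, such that for all $m,p$ and every prior $\pi$ on the unit sphere of $\mathbb R^p$,*
$$\operatorname{err}_A(\pi,\lceil\gamma m\rceil)\le K\operatorname{err}_B(\pi,m)+Ke^{-c\sqrt m}.$$
2. *If $0<\gamma<\gamma^\star$, there are priors $\pi_m$ on unit spheres with $\operatorname{err}_B(\pi_m,m)\to0$ and $\operatorname{err}_A(\pi_m,\lceil\gamma m\rceil)\to1$.*

*Proof Sketch.* We condition on correct decoding from $B$ and exchange samples one at a time. The information in a sample is $C(T)$, up to a small multiple of $T$ and a defect that measures how quickly Gaussian side information reduces $T\log(e^2/T)$. Either some amount of side information makes the defect harmless, or the posterior has already collapsed. A few more samples from $A$ then replace the side information. See Appendix B. ∎

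We draw some consequences for agnostic data. Let $J(f)$ be the Fisher information of the noise, $N(f)=e^{2\mathrm h(f)}/(2\pi e)$ its entropy power, and $\sigma^2_{\rm avg}$ its variance. The entropy power inequality, de Bruijn's identity and the Fisher information inequality (Stam, 1959) give
$$\tfrac12\log\big(1+t/N(f)\big)\le C(t)\le\tfrac12\log\big(1+tJ(f)\big),\qquad C'(0)=J(f)/2.$$
We also use that $\log(1+at)/\log(1+bt)$ decreases in $t$ when $a>b>0$.

- **Price of Quality.** One agnostic sample costs exactly $\sigma_2^2J(f)$ low-quality samples. Indeed $J(f)\ge1/\sigma_{\rm avg}^2>1/\sigma_2^2$, so the supremum is reached as $t\to0$.
- **No bound of two.** On every signal set, agnostic samples replace low-quality samples at any rate below $\log(1+1/N(f))/\log(1+\mathrm{SNR}_2)$. Since $N(f)\le4\sigma_1^{2\alpha}\sigma_2^{2(1-\alpha)}$, this rate tends to infinity as $\sigma_1\to0$. The bound of two is thus a feature of the least-squares condition, and hidden provenance does not force it.
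- **Heterogeneity helps.** Since $N(f)<\sigma_{\rm avg}^2$, homogeneous data can be replaced by a strictly smaller proportion of agnostic data with the same average noise, on every signal set.

**Remark (Limitations).** The decoder knows the law of the annotator, though not the source of each agnostic sample. It need not be efficient. The annotators are fixed, and the constants come from a compactness argument. The task is to recover the whole signal; Appendix D shows that recovering only a part can have a different price.

### 3.2 Informed setting

For informed Gaussian data we can let all parameters vary. A dataset $\mathsf A$ now has any finite number of sources. Source $k$ gives $n_k$ samples with noise variance $\sigma_k^2>0$. Put
$$C_{\mathsf A}(t)=\sum_k\frac{n_k}2\log\Big(1+\frac t{\sigma_k^2}\Big).$$

**Theorem 2 (Arbitrary noise scalings).** *There are absolute constants $K,c>0$ with the following property. Let $\varepsilon\in(0,1]$, let every source of $\mathsf A$ and $\mathsf B$ give at least $N\ge20/\varepsilon$ samples, and let $\mathsf B$ have $m$ samples in total. Put $\rho=2e^{-c\varepsilon^4N}C_{\mathsf A}(1)$.*

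1. *Suppose $C_{\mathsf A}\ge(1+\varepsilon)C_{\mathsf B}$ on $[0,1]$. For every prior on the unit ball, in any dimension, and with $q=\operatorname{err}_{\mathsf B}$,*
$$H(\beta\mid\mathsf A)\le H(\beta\mid\mathsf B)+\rho,\qquad \operatorname{err}_{\mathsf A}\le\frac K\varepsilon\,q\log\frac{2m}q+\rho.$$
*The entropy bound also holds if the design rows of $\mathsf B$ are any independent vectors with $\mathbb E\,xx^T=I$, independent of the signal and noise.*
2. *Suppose $C_{\mathsf A}(t)\le(1-\varepsilon)C_{\mathsf B}(t)$ for some $t\in(0,1]$. For some prior on a unit sphere, both $\operatorname{err}_{\mathsf B}$ and $1-\operatorname{err}_{\mathsf A}$ are at most $K/(\varepsilon^2C_{\mathsf B}(t))$.*

*Proof Sketch.* Compactness is replaced by an explicit inequality for two samples, Proposition C.1. It rests on two exact identities for Gaussian projections onto a plane. We then exchange blocks of samples. See Appendix C. ∎

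When $C_{\mathsf B}(1)\to\infty$ and $N\gg\log C_{\mathsf A}(1)$, Theorem 2 reads as follows, up to its logarithmic loss in error probability.

- **Price of Quality.** Let $g(t)=\log(1+t\,\mathrm{SNR}_1)/\log(1+t\,\mathrm{SNR}_2)$. Replacing a high-quality sample takes $g(0+)=\sigma_2^2/\sigma_1^2$ low-quality samples. In the other direction, a high-quality sample replaces $g(1)$ of them. Both rates are optimal. The informed price of Chaabouni & Gamarnik at support error $\delta$ is the intermediate value $g(\delta/2)$.
- **Mixing qualities pays.** Suppose we must replace medium-quality data. The smallest sufficient high-quality dataset is tight only at $t=1$. The smallest sufficient low-quality dataset is tight only as $t\to0$. Hence strictly less than half of each, taken together, suffices.
- **Gaussian designs are optimal.** For every prior, $(1+\varepsilon)n$ Gaussian rows leave no more entropy than $n$ independent isotropic rows of any kind, up to $\rho$. Wang et al. (2010) observed such optimality for the order of the sample size in sparse recovery.

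## 4 Algorithmic recovery

Fix $0<\sigma_1<\sigma_2$. Consider informed datasets with $n_1$ high-quality and $n_2$ low-quality samples, where $n_1+n_2\to\infty$.

A sequence of randomized maps of the data *simulates* $m$ low-quality samples if the following holds along every sequence of dimensions and unit signals: any event whose probability vanishes under $m$ true low-quality samples also has vanishing probability under the output. Any algorithm that succeeds with high probability on the true samples then does so on the simulated ones.

**Theorem 3 (Optimal conversion rate).** *Let $\gamma_{\rm ALG}=(1+\sigma_2^2)/(1+\sigma_1^2)$.*

1. *One can simulate $m=\lfloor n_2+\gamma_{\rm ALG}n_1\rfloor$ low-quality samples using polynomially many real operations and Gaussian draws.*
2. *For fixed $\varepsilon>0$, no maps, efficient or not, simulate $m\ge(1+\varepsilon)(n_2+\gamma_{\rm ALG}n_1)$ low-quality samples.*

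*Proof Sketch.* We pad the design with uninformative rows and rotate at random to spread the information. Random rotations are used in reductions by Brennan & Bresler (2019). For the converse, we ask for a small component of a signal whose other component cannot be learned. See Appendix D. ∎

We have $1<\gamma_{\rm ALG}<g(1)$. So every algorithm for low-quality data can be made to value a high-quality sample at more than one. As $\sigma_1\to0$, however, $\gamma_{\rm ALG}$ stays bounded while the statistical rate $g(1)$ diverges. Part 2 concerns conversions and is not a computational lower bound.

## 5 Conclusion and Future Work

For exact recovery from a Gaussian design, a regular, oriented source of labels is summarized by one curve. The price of one source in terms of another is the largest ratio of their curves. This holds for informed and agnostic data, and needs no assumption on the structure of the signal set.

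It remains open whether the agnostic result is uniform in the noise levels, and whether the logarithm in Theorem 2 can be removed. Correlated designs are another natural direction.

## A Two general tools

### A.1 Conditioning on correct decoding

This change of measure is familiar from strong converses (Tyagi & Watanabe, 2020). Let $b=(b_1,\dots,b_M)$ be samples, independent given $\beta$, from which the optimal decoder errs with probability $q\le1/2$. Let $a$ be other data, independent of $b$ given $\beta$.

Let $\mathbb P'$ be the joint law conditioned on that decoder being correct. We write $\mathbb E',H',I'$ for quantities computed under $\mathbb P'$, and set
$$\kappa_j=\mathbb E'\,D\big(\mathbb P'_{b_j\mid\beta,b_{<j}}\,\big\|\,\mathbb P_{b_j\mid\beta}\big).$$

**Lemma A.1.** *Under $\mathbb P'$, the data $a$ remain independent of $b$ given $\beta$, with the same conditional law. Moreover $H'(\beta\mid b)=0$ and $\sum_j\kappa_j\le2q$. The optimal error from $a$ under the original law is at most $q+H'(\beta\mid a)$.*

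*Proof.* The conditioning event depends only on $(\beta,b)$, and on it $\beta$ is a function of $b$. The chain rule gives $\sum_j\kappa_j\le D(\mathbb P'\|\mathbb P)=-\log(1-q)\le2q$.

A law whose largest atom has mass $w$ has entropy at least $-\log w\ge1-w$. So the decoder from $a$ that is optimal for $\mathbb P'$ errs with $\mathbb P'$-probability at most $H'(\beta\mid a)$. Using it under $\mathbb P$ adds at most $q$. ∎

Given a posterior $\mu$, call a sample *$\kappa$-perturbed* if it is drawn from laws $P'_\beta$ with $\mathbb E_\mu D(P'_\beta\|P_\beta)=\kappa$. Under $\mathbb P'$, given $b_{<j}$ and any part of $a$, the sample $b_j$ is perturbed, and its $\kappa$ has mean $\kappa_j$.

For any law $Q$ and any $\lambda>0$, the information $I'$ in a $\kappa$-perturbed sample satisfies
$$I'\le\mathbb E_\mu D(P'_\beta\|Q)\le(1+1/\lambda)\kappa+\mathbb E_\mu D_{1+\lambda}(P_\beta\|Q). \tag{2}$$
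The second step is the Donsker–Varadhan inequality $\mathbb E_{P'}F\le D(P'\|P)+\log\mathbb E_Pe^F$, applied to $F=\lambda\log(dP_\beta/dQ)$.

### A.2 Orthogonal signals

Take the uniform prior on (1). Given $V$, let $\bar W_V$ be the average over $G$ of $W_{\sqrt{1-t}V+\sqrt tG}$. Let $S$ be the sum, over the samples of the dataset, of independent variables
$$\log\frac{dW_{\sqrt{1-t}V+\sqrt tG}}{d\bar W_V}(Y).$$
Each is integrable, with mean $C_W(t)$. The next lemma is the usual random coding argument (Shannon, 1957) and its converse.

**Lemma A.2.** *For $u>0$,*
$$\mathbb P(S\le\log L-u)-e^{-u}\le\operatorname{err}\le\mathbb P(S\le\log L+u)+e^{-u}.$$

*Proof.* Let $P_j$ be the law of the dataset under signal $j$. Let $Q$ draw each label from $\bar W_{x_0}$, and put $\Lambda_j=dP_j/dQ$. Under $P_j$, the variable $\log\Lambda_j$ has the law of $S$, and $\Lambda_l$ has mean one for $l\ne j$.

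Maximum likelihood errs only if $\Lambda_j\le Le^u$ or some other $\Lambda_l$ exceeds $Le^u$. Markov's inequality gives the upper bound, for each $j$. For the lower bound, any disjoint decoding regions $E_j$ satisfy
$$\frac1L\sum_jP_j\big(E_j,\ \Lambda_j\le Le^{-u}\big)\le e^{-u}\sum_jQ(E_j)\le e^{-u}.\qquad∎$$

## B Proof of Theorem 1

For $\mu$ on the unit sphere, let $I_W(\mu)$ be the information in one sample. Here $T=1-\|\bar\beta\|^2$. Define the *defect*
$$\mathcal D(\mu)=\|\Sigma\|_F^2+\|\Sigma\bar\beta\|^2/T,$$
with $\mathcal D=0$ when $T=0$. In the following propositions $W$ is regular, and no constant depends on $\mu$ or $p$.

**Proposition B.1.** *We have $I_W(\mu)\le2K_0T$. If $W$ is oriented, then $I_W(\mu)\ge r_0T/2$ for some $r_0>0$.*

**Proposition B.2.** *For every $\delta>0$ there is $K$ such that $|I_W(\mu)-C_W(T)|\le\delta T+K\mathcal D(\mu)$.*

**Proposition B.3.** *For every $\delta>0$ there is $K$ such that a $\kappa$-perturbed sample carries information at most $I_W(\mu)+\delta T+K\kappa$.*

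Let $\mu_{t,L}$ be uniform on the points $\sqrt{1-t}\,e_0\pm\sqrt t\,e_j$, $j\le L$. It has $T=t$, $\Sigma\bar\beta=0$ and $\mathcal D=t^2/L$. Letting $L\to\infty$ in Propositions B.1 and B.2 gives $C_A(t)\ge ct$ and $C_B(t)\le Kt$. Hence $\gamma^\star<\infty$.

**Necessity.** Choose $t$ and $R$ with $\gamma C_A(t)<R<C_B(t)$. Apply Lemma A.2 with $L=\lceil e^{mR}\rceil$ and $u=\sqrt m$, and use the law of large numbers.

**Sufficiency.**

*Step 1: Equalizing the sample sizes.* Choose $\gamma_1>\gamma^\star$ and $\varepsilon>0$ with $(1+\varepsilon)^2\gamma_1<\gamma$. Let $\tilde A$ report the label of $A$ with probability $\gamma_1/(1+\gamma_1)$, and an erasure otherwise. Define $\tilde B$ likewise with probability $1/(1+\gamma_1)$.

Both annotators are regular and $\tilde A$ is oriented. Their curves are multiplied by these probabilities, so for some $\delta>0$,
$$C_{\tilde A}(t)\ge C_{\tilde B}(t)+4\delta t\qquad(0\le t\le1). \tag{3}$$

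Put $M=\lceil(1+\varepsilon)(1+\gamma_1)m\rceil$ and $M'=\lceil\varepsilon M\rceil$. Except with probability $Ke^{-cm}$, the $M$ samples from $\tilde B$ contain at least $m$ unerased labels, and $M+M'$ samples from $\tilde A$ contain at most $\gamma m$. With $q=\operatorname{err}_{\tilde B}(\pi,M)$, it therefore suffices to prove
$$\operatorname{err}_{\tilde A}(\pi,M+M')\le Kq+Ke^{-c\sqrt M}. \tag{4}$$
We may assume $q\le1/2$. Denote the samples by $b_j$ and $a_j$, and work under $\mathbb P'$ from Lemma A.1.

*Step 2: Exchanging samples.* We use a telescoping argument as in Körner & Marton (1977), with side information in the spirit of Montanari (2008). Add the observation $Z_r=r\beta+\mathrm B_r$, where $\mathrm B$ is an independent Brownian motion in $\mathbb R^p$.

For $j\le M$, let $\mathcal F_{j,r}=(b_1,\dots,b_{j-1},a_{j+1},\dots,a_M,Z_r)$. Let $T_{j,r}$ and $\mathcal D_{j,r}$ be the variance and defect of the posterior given $\mathcal F_{j,r}$. Write $\bar T(r)$ and $\bar{\mathcal D}(r)$ for their expectations, averaged over $j$. Since $H'(\beta\mid b)=0$, telescoping gives
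$$H'(\beta\mid a_{\le M},Z_r)=\sum_{j=1}^M\Big[I'(\beta;b_j\mid\mathcal F_{j,r})-I'(\beta;a_j\mid\mathcal F_{j,r})\Big].$$

Apply Propositions B.2 and B.3 to each posterior and use (3). Alternatively, drop the negative terms and apply Propositions B.1 and B.3. For some constant $K_1$, this gives
$$H'(\beta\mid a_{\le M},Z_r)\le K_1q+M\min\big\{K_1\bar{\mathcal D}(r)-\delta\bar T(r),\ K_1\bar T(r)\big\}. \tag{5}$$

*Step 3: Choosing $r$.* As $r$ grows, the posterior mean obeys the filtering equation $d\bar\beta=\Sigma\,d\tilde{\mathrm B}$, where $\tilde{\mathrm B}$ is a Brownian motion (Eldan, 2013; El Alaoui & Montanari, 2022). Thus
$$dT=-2\langle\Sigma\bar\beta,d\tilde{\mathrm B}\rangle-\|\Sigma\|_F^2\,dr.$$
The variance $T$ stays positive unless it starts at zero.

Let $\phi(t)=t\log(e^2/t)$. On $(0,1]$ we have $\phi'\ge1$ and $\phi''=-1/t$. By Itô's formula, $\phi(T_{j,r})+\int_0^r\mathcal D_{j,v}\,dv$ is a nonnegative local supermartingale, and hence a supermartingale. So $\Theta(r)=M^{-1}\sum_j\mathbb E'\phi(T_{j,r})$ satisfies
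$$\Theta(r)-\Theta(r')\ge\int_r^{r'}\bar{\mathcal D}(v)\,dv\qquad(r\le r'). \tag{6}$$

Let $r_1=r_0M'$, where $r_0$ is given by Proposition B.1 for $\tilde A$. If $K_1\bar{\mathcal D}(r)\le\delta\bar T(r)$ for some $r\le r_1$, the right side of (5) is at most $K_1q$.

Otherwise, put $\eta=\bar T(r_1)$, which is then positive, and $\ell=\log(e^2/\eta)$. Since $\bar T$ is nonincreasing, Jensen's inequality gives, on $[0,r_1]$,
$$\Theta\le\phi(\bar T)\le\ell\,\bar T\le(K_1\ell/\delta)\,\bar{\mathcal D}.$$
By (6) and Gronwall's inequality, $2\eta\le\Theta(r_1)\le2e^{-\delta r_1/(K_1\ell)}$. Hence $\ell^2\ge\delta r_1/K_1$, that is, $\eta\le e^{2-c\sqrt M}$. We then use the second bound in (5) at $r=r_1$.

In both cases, some $r\le r_1$ satisfies
$$H'(\beta\mid a_{\le M},Z_r)\le Kq+Ke^{-c\sqrt M}. \tag{7}$$

*Step 4: Removing the side information.* The observation $Z_r$ can be generated from $M'$ independent observations with law $\mathcal N(\sqrt{r_0}\beta,I)$. At any posterior $\mu$, one such observation carries information at most
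$$\mathbb E_\mu D\big(\mathcal N(\sqrt{r_0}\beta,I)\,\|\,\mathcal N(\sqrt{r_0}\bar\beta,I)\big)=r_0T/2\le I_{\tilde A}(\mu).$$
Replacing these observations one at a time by $a_{M+1},\dots,a_{M+M'}$ therefore never increases the conditional entropy. So (7) also bounds $H'(\beta\mid a_{\le M+M'})$. Lemma A.1 now gives (4). ∎

### B.1 Proof of Proposition B.1

Let $\beta'$ be an independent copy of $\beta$, and $P_\mu=\mathbb E_\mu P_\beta$. Convexity and (R1) give $I_W(\mu)\le\mathbb E\,D(P_\beta\|P_{\beta'})\le2K_0T$.

For the lower bound, let $s_z=(dW_z/dW_0)^{1/2}\in L^2(W_0)$. By (R1), this is a continuous function of $z$. Expand it in orthonormal Hermite polynomials, with coefficients $\hat s_k\in L^2(W_0)$. Since $s$ is not even, $\hat s_k\ne0$ for some odd $k$.

With $\omega=\langle\beta,\beta'\rangle$, the squared Hellinger distance is
$$\operatorname{Hel}^2(P_\beta,P_{\beta'})=2\sum_l\|\hat s_l\|^2(1-\omega^l)\ge\|\hat s_k\|^2(1-\omega).$$
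Relative entropy dominates $\operatorname{Hel}^2$, which is a squared Hilbert distance. Therefore
$$I_W(\mu)\ge\mathbb E\operatorname{Hel}^2(P_\beta,P_\mu)\ge\tfrac12\mathbb E\operatorname{Hel}^2(P_\beta,P_{\beta'})\ge\tfrac12\|\hat s_k\|^2T.\qquad∎$$

### B.2 Proof of Proposition B.2

Let $\mathcal I(\nu)$ be the mutual information of the scalar channel $W$ with input law $\nu$. As above, $\mathcal I(\nu)\le2K_0\operatorname{Var}(\nu)$. In particular $C_W(t)\le2K_0t$.

We first check that $\mathcal I$ is continuous in the quadratic Wasserstein distance. Let $\nu_j\to\nu$. Realize the inputs as quantile functions $z_j(U)$ and $z(U)$ of one uniform variable $U$, so that $\mathbb E(z_j-z)^2\to0$.

By (R1) and Pinsker's inequality, the joint laws of $U$ and the label converge in total variation. Lower semicontinuity of $D$ gives $\liminf\mathcal I(\nu_j)\ge\mathcal I(\nu)$. In the other direction, (2) gives $\limsup\mathcal I(\nu_j)\le\mathbb E_\nu D_{1+\lambda}(W_z\|W_\nu)$, where $W_\nu=\mathbb E_\nu W_z$. This bound is finite at $\lambda=1$ by convexity and (R1), so it tends to $\mathcal I(\nu)$ as $\lambda\downarrow0$. Thus $\mathcal I$ is continuous, and so is $C_W$.

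Suppose the proposition fails for some $\delta$. Its left side is at most $2K_0T$. So there is a sequence of priors with
$$|I_W(\mu)-C_W(T)|>\delta T,\qquad\mathcal D(\mu)/T\to0. \tag{8}$$
We may assume that $T\to t$.

**Case 1: $t>0$.** We follow Diaconis & Freedman (1984). Since $\|\Sigma\|_F\to0$,
$$\operatorname{Var}\|\beta-\bar\beta\|^2=4\bar\beta^T\Sigma\bar\beta\to0,\qquad\mathbb E\langle\beta-\bar\beta,\beta'-\bar\beta\rangle^2=\|\Sigma\|_F^2\to0.$$
Let $\varphi_x$ be the characteristic function of $\langle x,\beta-\bar\beta\rangle$ given $x$. For each real $v$,
$$\mathbb E_x\big|\varphi_x(v)-e^{-tv^2/2}\big|^2=\mathbb Ee^{-v^2\|\beta-\beta'\|^2/2}-2e^{-tv^2/2}\,\mathbb Ee^{-v^2\|\beta-\bar\beta\|^2/2}+e^{-tv^2}\to0.$$
The conditional variance $x^T\Sigma x$ tends to $t$ in $L^2$. So this conditional law tends to $\mathcal N(0,t)$ in Wasserstein distance, in probability.

Also $\langle x,\bar\beta\rangle\sim\mathcal N(0,1-T)$. If $\nu_x$ is the law of $\langle x,\beta\rangle$ given $x$, then $\mathcal I(\nu_x)$ converges in distribution to $\mathcal I(\mathcal N(\sqrt{1-t}\,V,t))$. It is uniformly integrable, being at most $2K_0x^T\Sigma x$. Hence $I_W(\mu)=\mathbb E\,\mathcal I(\nu_x)\to C_W(t)$, contradicting (8).

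**Case 2: $t=0$.** We need a dimension-free form of the weak-signal expansion (compare Prelov & van der Meulen, 1993). The computation uses only $T\to0$ and $\|\Sigma\bar\beta\|=o(T)$.

Put $u=\bar\beta/\|\bar\beta\|$ and $d=\|\beta-u\|$. Let $\beta^\perp$ be the component of $\beta$ orthogonal to $u$. Since $d^2=2-2\langle\beta,u\rangle$,
$$\mathbb E\beta^\perp=0,\qquad\mathbb Ed^2=T+O(T^2),\qquad\mathbb Ed^4=(\mathbb Ed^2)^2+4u^T\Sigma u=o(T). \tag{9}$$

Write $z=\langle x,u\rangle$, $h=\langle x,\beta-u\rangle$ and $\langle x,\beta^\perp\rangle=\|\beta^\perp\|G$. Then $h^2\le d^2(z^2+G^2)$. By (R1), $\|\ell_z\|^2\le K_0$. For $d^2\le1/(4K_0)$, the squared norm of the remainder in (R2) is therefore at most
$$2(e^{K_0h^2}-1)+2K_0h^2\le4K_0d^2(z^2+G^2)e^{(z^2+G^2)/4}.$$
Dominated convergence, together with $h=\langle x,\beta^\perp\rangle-d^2z/2$, gives
$$\frac{dP_\beta}{dP_u}-1=\langle x,\beta^\perp\rangle\,\ell_z+R_\beta,\qquad\|R_\beta\|_{L^2(P_u)}\le d\,\epsilon(d). \tag{10}$$
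By rotation invariance, $\epsilon$ depends only on $W$. We may take it nondecreasing, with $\epsilon(0+)=0$.

Let $\bar J=\mathbb E_z\|\ell_z\|^2$. The function $((1+v)\log(1+v)-v)/v^2$ is bounded on $[-1,\infty)$ and tends to $1/2$ at $v=0$. So (10) gives $D(P_\beta\|P_u)=(\bar J/2+o(1))d^2$ as $d\to0$. This divergence is also at most $K_0d^2$ for all $d$. By (9),
$$\mathbb E_\mu D(P_\beta\|P_u)=(\bar J/2+o(1))T.$$

Now $I_W(\mu)=\mathbb E_\mu D(P_\beta\|P_u)-D(P_\mu\|P_u)$. To bound the last term, fix a small $\theta>0$ and let $E=\{d\le\theta\}$. By (9), $\mu(E^c)=o(T)$, and hence $\|\mathbb E[\beta^\perp\mid E]\|=o(T)$. Convexity, the bound $D\le\chi^2$, and (10) give
$$D(P_\mu\|P_u)\le\Big(\sqrt{\bar J}\,\|\mathbb E[\beta^\perp\mid E]\|+\epsilon(\theta)\,\mathbb E[d\mid E]\Big)^2+4K_0\mu(E^c)\le\epsilon(\theta)^2T+o(T).$$
Since $\theta$ is arbitrary, $I_W(\mu)=(\bar J/2+o(1))T$.

Finally, Case 1 lets us choose $L(t)$ with $|I_W(\mu_{t,L(t)})-C_W(t)|\le t^2$. The expansion just proved applies to these priors as $t\to0$. So $C_W(t)=(\bar J/2+o(1))t$, and this contradicts (8). ∎

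### B.3 Proof of Proposition B.3

Let $F_\lambda(v)=\big(v^{1+\lambda}-1-(1+\lambda)(v-1)\big)/\lambda$ and $F_0(v)=v\log v-v+1$. Write $\mathrm D_{F}(P\|Q)=\mathbb E_QF(dP/dQ)$. Then $D_{1+\lambda}\le\mathrm D_{F_\lambda}$ and $D=\mathrm D_{F_0}$.

Put $\lambda_0=1/(16K_0)$. For $0<\lambda\le\lambda_0$,
$$F_\lambda\le F_0+(\lambda/\lambda_0)F_{\lambda_0}.$$
Indeed, both sides vanish together with their first derivatives at $1$. Their second derivatives are ordered because $F_\lambda''(v)=(1+\lambda)v^{\lambda-1}$ and $v^{\lambda-1}$ is convex in $\lambda$.

With $d=\|\beta-\beta'\|\le2$, condition (R1) gives
$$1+\lambda_0\mathrm D_{F_{\lambda_0}}(P_\beta\|P_{\beta'})\le\mathbb E\,e^{\langle x,\beta-\beta'\rangle^2/16}=(1-d^2/8)^{-1/2}\le1+d^2/8.$$
By convexity, $\mathbb E_\mu\mathrm D_{F_{\lambda_0}}(P_\beta\|P_\mu)\le T/(4\lambda_0)$. Thus
$$\mathbb E_\mu D_{1+\lambda}(P_\beta\|P_\mu)\le I_W(\mu)+\lambda T/(4\lambda_0^2).$$
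Apply (2) with $Q=P_\mu$ and $\lambda$ small. ∎

## C Proof of Theorem 2

Both propositions below are stated for unit noise variance. Other noise levels follow by rescaling $\beta$.

**Proposition C.1 (Two samples).** *Let $\beta$ have any prior, with variance $T$. Let $I$ be the information in two samples, and $T'$ the posterior variance after them. Put $V=\log(1+T)$, $V'=\mathbb E\log(1+T')$ and $\Delta=V-V'\ge0$. Then*
$$I\ge V'-2\sqrt{\min(1,T)\,\Delta}.$$

**Proposition C.2.** *For $\delta,\eta\in(0,1/2]$, a $\kappa$-perturbed sample carries information at most*
$$\frac{1+\delta}2\log(1+T)+\frac{K\log(1/\eta)}\delta\,\kappa+2\eta,$$
*where $K$ is absolute.*

**Necessity.** In Lemma A.2, a sample with noise variance $\sigma^2$ contributes variance $t/(t+\sigma^2)\le\log(1+t/\sigma^2)$ to $S$. So $\operatorname{Var}S\le2C(t)$. Take $L=\lceil e^{(1-\varepsilon/2)C_{\mathsf B}(t)}\rceil$ and $u=\varepsilon C_{\mathsf B}(t)/4$, and apply Chebyshev's inequality. The claim is trivial when $\varepsilon^2C_{\mathsf B}(t)\le K$.

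**Sufficiency.** Put $\delta=\varepsilon/20$, $M=\lfloor\delta N\rfloor$ and $M'=\lfloor\delta M\rfloor$.

From $\mathsf A$ take $M+M'$ disjoint blocks, each with $\lfloor n_k/(2(M+M'))\rfloor$ pairs of samples from source $k$. Their common curve $\psi$ satisfies
$$\frac{1-4\delta}{1+\delta}\,C_{\mathsf A}\le M\psi\le C_{\mathsf A}.$$
Split each source of $\mathsf B$ as evenly as possible among $M$ blocks. Each of these blocks has a curve $\chi\le(1+\delta)C_{\mathsf B}/M$. The hypothesis then gives $(1+\delta)\chi\le(1-2\delta)\psi$ on $[0,1]$.

We prove the two assertions together. For the entropy bound, work under the original law and set $e_v=0$ below. For the error bound, assume $0<q\le1/2$, the other cases being trivial. Work under $\mathbb P'$ from Lemma A.1, with the samples of $\mathsf B$ ordered by block, and take $\eta=q/(2m)$.

Let $H(u,v)$ and $\Psi(u,v)$ be the conditional entropy of $\beta$ and the value of $\mathbb E\psi(T)$, given the first $u$ blocks of $\mathsf A$ and the first $v$ blocks of $\mathsf B$. Further data can only decrease the expectation of an increasing concave function of the posterior variance. We use this repeatedly.

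An unperturbed sample with an isotropic row carries information at most
$$\mathbb E\tfrac12\log(1+x^T\Sigma x/\sigma^2)\le\tfrac12\log(1+T/\sigma^2).$$
Using this bound, or Proposition C.2, along a block gives
$$H(u,v)-H(u,v+1)\le(1-2\delta)\Psi(u,v)+e_v. \tag{11}$$
Here $e_v$ does not depend on $u$. Under $\mathbb P'$, Lemma A.1 gives $\sum_ve_v\le K\varepsilon^{-1}q\log(2m/q)$.

Since $\min(1,T)\le2V$, Proposition C.1 implies $I\ge V'-\delta V-2\Delta/\delta$. Apply this to each pair in a block. In expectation, $V$ is at most its value at the start of the block, and $V'$ is at least its value at the end. Summing over the pairs gives
$$H(u,v)-H(u+1,v)\ge(1-\delta)\Psi(u,v)-\frac3\delta\big(\Psi(u,v)-\Psi(u+1,v)\big). \tag{12}$$

Let $\Omega_w=\sum_{v=0}^{M-1}\Psi(M+w-1-v,v)$, and fix $0\le w\le M'$. Subtract (12) from (11) and sum along $u+v=M+w-1$. The left sides telescope to $H(M+w,0)-H(w,M)$. We may also use the lower bound $0$ in place of (12). Hence
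$$H(\beta\mid\mathsf A)-H(\beta\mid\mathsf B)\le\sum_ve_v+\min\Big\{\frac3\delta(\Omega_w-\Omega_{w+1})-\delta\Omega_w,\ \Omega_w\Big\}.$$

If $\Omega_{w+1}\ge(1-\delta^2/3)\Omega_w$ for some $w<M'$, the minimum is at most zero for that $w$. Otherwise, since $M'\ge\delta^2N-2$,
$$\Omega_{M'}\le e^{-\delta^2M'/3}\,\Omega_0\le2e^{-\delta^4N/3}C_{\mathsf A}(1).$$
This proves the entropy bound. Under $\mathbb P'$ we have $H'(\beta\mid\mathsf B)=0$, and Lemma A.1 gives the error bound. ∎

### C.1 Proof of Proposition C.1

Reeves & Pfister (2016) relate the information in a new sample to the posterior variance for independent coordinates. The decomposition and the two-copy integral below also appear in Reeves (2016). Weighting that integral by the posterior variance is what removes the dependence on the prior and the noise level.

Center $\beta$. Write $Y=X\beta+w\in\mathbb R^2$ and $\theta=1+\|\beta\|^2$. Given $\beta$, we have $Y\sim\mathcal N(0,\theta I_2)$. Let $p(y)$ and $p(y\mid X)$ be the marginal and conditional densities of $Y$.

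**Two identities.** First,
$$2\pi p(y)\,\mathbb E[\theta\mid Y=y]=\mathbb E\,e^{-\|y\|^2/(2\theta)}=\mathbb P(\|Y\|>\|y\|).$$
So $U=2\pi p(Y)\mathbb E[\theta\mid Y]$ is uniform on $[0,1]$. In particular,
$$\mathrm h(Y)=\mathbb E\log\big(2\pi e\,\mathbb E[\theta\mid Y]\big). \tag{13}$$

Second, let $\Gamma=2\pi p(Y\mid X)(1+T')$. The quantity $2(1+T')$ is the average of $2+\|\beta-\beta'\|^2$ over two independent posterior draws. Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$. Bayes' rule gives, with $\beta,\beta'$ now independent prior draws,
$$\mathbb E\Gamma=\pi\,\mathbb E\Big[(2+\|\beta-\beta'\|^2)\int\varphi(y-X\beta)\varphi(y-X\beta')\,dy\Big]=\frac12.$$
The last step holds because the integral has mean $1/(2\pi(2+\|\beta-\beta'\|^2))$ over $X$.

**The bound $2\sqrt\Delta$.** Put $\xi=\mathbb E[\log(\Gamma/U)\mid Y]$. Since $I=\mathrm h(Y\mid X)-\log(2\pi e)$ and $\mathbb E\log U=-1$, we have $V'-I=\mathbb E\xi$. Moreover,
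$$\xi=D(\mathbb P_{X\mid Y}\|\mathbb P_X)-\Big(\log\mathbb E[\theta\mid Y]-\mathbb E[\log(1+T')\mid Y]\Big).$$
The bracket is nonnegative, because $\mathbb E[1+T'\mid Y]\le\mathbb E[\theta\mid Y]$. Its mean is at most $\Delta$ by Jensen's inequality. So $\mathbb E\xi_-\le\Delta$.

Jensen's inequality also gives $\mathbb E[Ue^\xi]\le\mathbb E\Gamma=\mathbb EU$. Therefore
$$\mathbb E[U(e^{\xi_+}-1)]\le\mathbb E[U(1-e^{-\xi_-})]\le\Delta.$$
For any $\eta>0$, the inequality $\log v\le v-1$ implies
$$\xi_+\le(U/\eta)(e^{\xi_+}-1)+\log_+(\eta/U).$$
Taking expectations gives $\mathbb E\xi\le\Delta/\eta+\eta$. Optimizing $\eta$ gives $V'-I\le2\sqrt\Delta$.

**The bound $2\sqrt{T\Delta}$.** Let $Y_\nu=Y+\sqrt\nu\,w'$, where $w'$ is a fresh standard Gaussian vector. Data processing gives
$$I\ge\mathrm h(Y_\nu)-\log(2\pi e(1+\nu))-I(X;Y_\nu).$$
Apply (13) with $\theta+\nu$ in place of $\theta$, and use Jensen's inequality. The first two terms together are at least
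$$\mathbb E\log\Big(1+\frac{T'}{1+\nu}\Big)\ge V'-\frac{\nu T}{1+T}.$$

Let $\hat\beta=\mathbb E[\beta\mid X,Y]$. Since $\mathbb E[w'\mid X,\beta,Y_\nu]=\sqrt\nu(Y_\nu-X\beta)/(1+\nu)$,
$$\nabla_X\log p(Y_\nu\mid X)=\nu^{-1/2}\,\mathbb E[w'\beta^T\mid X,Y_\nu]=\nu^{-1/2}\,\mathbb E[w'\hat\beta^T\mid X,Y_\nu].$$
The Gaussian logarithmic Sobolev inequality (Gross, 1975), applied to the law of $X$ given $Y_\nu$, yields
$$I(X;Y_\nu)\le\tfrac12\mathbb E\|\nabla_X\log p(Y_\nu\mid X)\|_F^2\le\frac{\mathbb E\|\hat\beta\|^2}\nu=\frac{T-\mathbb ET'}\nu\le\frac{(1+T)\Delta}\nu.$$
The last step uses $\Delta\ge\log\frac{1+T}{1+\mathbb ET'}$. Optimizing $\nu$ gives $V'-I\le2\sqrt{T\Delta}$. ∎

### C.2 Proof of Proposition C.2

Center $\beta$ by subtracting $\langle x,\bar\beta\rangle$ from the label. Put $\tau=1+T$, $\xi=\|\beta\|^2/\tau$ and $\bar\xi=\mathbb E\xi=T/\tau$. Note that $\bar\xi\le\min(1,\log\tau)$. Let $\Xi=30\log(1/\eta)$ and $\lambda=\delta/(\Xi+3)$.

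Under the reference law $Q$, let $x$ be standard Gaussian and $y$ independent of it. Draw $y$ from $\mathcal N(0,\tau)$ with probability $1-\eta$, and from the Cauchy law of scale $\sqrt\tau$ otherwise. We claim that
$$D_{1+\lambda}(P_\beta\|Q)\le\tfrac12\log\tau+\tfrac12(\xi-\bar\xi)+\tfrac\lambda2\big((\Xi+2)\xi+\bar\xi\big)+2\eta. \tag{14}$$

**Case 1: $\xi\le\Xi$.** Keep only the Gaussian component of $Q$, at a cost of $-\log(1-\eta)\le2\eta$. With $y=\|\beta\|G+w$, the log-likelihood ratio is $\frac12\log\tau+\frac12(y^2/\tau-w^2)$.

The matrix $S$ of the quadratic form $y^2/\tau-w^2$ in $(G,w)$ satisfies
$$\operatorname{tr}S=\xi-\bar\xi,\qquad\|S\|_F^2=\xi^2+2\xi/\tau+\bar\xi^2,\qquad\lambda\|S\|\le1/2.$$
The resulting divergence is $\frac12\log\tau-\frac1{2\lambda}\log\det(I-\lambda S)$. Now (14) follows from $-\log(1-v)\le v+v^2$ for $|v|\le1/2$.

**Case 2: $\xi>\Xi$.** Keep only the Cauchy component, and bound the noise density by $1/\sqrt{2\pi}$. Since $\mathbb Ey^2/\tau\le\xi+1$ and $\Xi\ge20$,
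$$D_{1+\lambda}(P_\beta\|Q)\le D_2(P_\beta\|Q)\le\log\frac{2\sqrt\tau(2+\xi)}\eta\le\tfrac12\log\tau+\tfrac12(\xi-1).$$
This again implies (14).

The mean of the right side of (14) is $\frac12\log\tau+\frac\delta2\bar\xi+2\eta$. Inequality (2) completes the proof. ∎

## D Proof of Theorem 3

**Sufficiency.** Put $\tau_k=1/(1+\sigma_k^2)$. Pad the design with fresh Gaussian rows to obtain $X\in\mathbb R^{m\times p}$. Let $\hat v_i=\tau_ky_i$ for a row from source $k$, and $\hat v_i=0$ for a padded row.

Draw a fresh $Y'\sim\mathcal N(0,I_m/\tau_2)$. Draw $O$ uniformly among the orthogonal matrices sending $\hat v/\|\hat v\|$ to $Y'/\|Y'\|$. Output $(OX,Y')$.

The matrix $X(I-\beta\beta^T)$ is independent of $(X\beta,\hat v,Y',O)$, and its law is invariant under left rotations. So this part of the output has exactly the target law, as does $Y'$.

Let $v=X\beta$. Given $Y'$, the vector $Ov$ has component $a=\langle v,\hat v\rangle/\|\hat v\|$ along $Y'$. Its orthogonal component has a uniform direction and squared length $b=\|v\|^2-a^2$. True low-quality data have the same description, with $a$ and $b$ independent given $Y'$ and
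$$a\sim\mathcal N(\tau_2\|Y'\|,1-\tau_2),\qquad b\sim(1-\tau_2)\chi^2_{m-1}. \tag{15}$$
It remains to compare the conditional laws of
$$\tilde a=a-\sqrt{m\tau_2},\qquad\tilde b=\big(b-m(1-\tau_2)\big)/\sqrt m.$$

In our output, $v-\hat v$ is a centered Gaussian vector independent of $\hat v$, with covariance between $(1-\tau_1)I$ and $I$. Since $n_1\tau_1+n_2\tau_2=m\tau_2+O(1)$,
$$\|\hat v\|=\sqrt{m\tau_2}+O_{\mathbb P}(1),\qquad a=\|\hat v\|+O_{\mathbb P}(1),\qquad\|v\|^2=m+O_{\mathbb P}(\sqrt m).$$
So $(\tilde a,\tilde b)$ is tight.

Next, split off from $v-\hat v$ an independent $\mathcal N(0,(1-\tau_1)I)$ summand, and condition on everything else. Then $a$ and $b$ are independent. The variable $a$ is Gaussian with variance $1-\tau_1$, and $b/(1-\tau_1)$ is a $\chi^2_{m-2}$ variable plus an independent term. Hence the density of $(\tilde a,\tilde b)$ is bounded uniformly for large $m$.

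Under (15), for large $m$, the density of $(\tilde a,\tilde b)$ is bounded below on every compact set whenever $\|Y'\|-\sqrt{m/\tau_2}$ is bounded. This last variable is tight. So for each $\eta>0$ there is $K_\eta$, independent of $p$ and $\beta$, such that for large $m$ every event $E$ satisfies
$$\mathbb P_{\rm output}(E)\le K_\eta\,\mathbb P_{\rm target}(E)+\eta.$$
This proves part 1.

**Necessity.** Take the uniform prior on the signals $\sqrt t\,e_j+\sqrt{1-t}\,e_{L+l}$, with $j\le L$ and $l\le L'$. The task is to find $j$.

If the last $L'$ columns are ignored, this is the problem of Lemma A.2 with every noise variance increased by $1-t$. A sample from source $k$ then supplies information $-\frac12\log(1-t\tau_k)$, which is asymptotic to $t\tau_k/2$ as $t\to0$. Fix $t$ so small that $m$ low-quality samples supply at least $1+\varepsilon/2$ times as much as the mixed dataset.

Choose $\log L$ midway between the two totals. As in the necessity part of Appendix C, the index $j$ can be found from the $m$ low-quality samples with vanishing error, uniformly over the signals. From the mixed dataset without the last $L'$ columns, the error tends to one.

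Those columns do not help when $L'$ is large enough. Given $j$ and the design, the density of the labels is an average of $L'$ terms, which are i.i.d. over the last $L'$ columns. Let $L'\to\infty$ with all else fixed. By the law of large numbers, this average converges in $L^1$ to its mean, which does not involve those columns.

So for sufficiently large $L'$, every decoder for the mixed dataset fails with probability tending to one. A simulation of $m$ low-quality samples would give a decoder that succeeds, which is a contradiction. ∎
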